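# The Round Complexity of Strongly Benign Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider repeated play of an $n$-player game with shared constraints in which every iterate must be feasible. Sachs, Hadiji, van Erven and Staudigl introduced the class of strongly benign games and a feasible point method whose guarantee deteriorates with $n$. They left open how much simultaneous updates can help. We determine the best possible guarantee. With condition number $\kappa$ and angular constant $\delta$, reaching relative distance $\epsilon$ from the equilibrium takes
$$\Theta\big(\min\{\delta^{-2},\ \kappa,\ n\sqrt{\kappa}\}\,\log(1/\epsilon)\big)$$
rounds in high dimension. The lower bound holds for randomized algorithms with unlimited communication, even though every player has a dominant strategy and all $n$ gradients are observed in each round. The reason is that only one player at a time can accelerate. In particular, taking turns is optimal for up to $\min\{\delta^{-2},\kappa\}/\sqrt\kappa$ players. The matching algorithms are always feasible and use no communication, and one of them has regret bounded independently of the horizon and of $n$.

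## 1 Introduction

In this work, we ask how fast players can learn an equilibrium if they may never violate their shared constraints. Sachs et al. (2024) study this problem for generalized Nash equilibrium problems (GNEP) under the following protocol. In each round, every player

1. announces a set of actions to the others,
2. picks an action, and
3. observes its loss and gradient, with an infinite penalty for an infeasible profile.

For *strongly benign* GNEP, their online feasible point method has a distance guarantee with a contraction exponent proportional to $t/n$ and an additive term of order $1/(\delta\sqrt T)$. Its regret bound is of order $n\sqrt T$. The factor $n$ appears because only one announced set moves per round. They regard waiting for one's turn as wasteful, and they list simultaneous coordination and better convergence guarantees as open directions.

We settle how far the convergence guarantee can be improved. Let $\kappa$ be the condition number of the losses, let $\delta$ be the constant in the benign angular condition, and set
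$$K=\min\{\delta^{-2},\ \kappa,\ n\sqrt\kappa\}.$$
We make four contributions.

1. **Lower bound.** Every algorithm needs $\Omega(K\log(1/\epsilon))$ rounds (Theorem 4.1). This is our main result. It allows randomization and a central coordinator who sees all feedback.
2. **Lipschitz interaction.** For deterministic algorithms and constant accuracy, the bound persists when each gradient is as regular in the opponents' actions as in the player's own action (Theorem 4.2).
3. **Matching algorithms.** Every strongly benign GNEP has a feasible product set that contains the equilibrium and depends only on the constraints (Proposition 2.1). Two classical methods on this set match the lower bound up to a universal constant (Theorem 3.1).
4. **Regret.** We replace the $O(n\sqrt T)$ regret bound by a constant with optimal dependence on $\delta$ (Theorem 5.1).

**Practical Relevance.** It is natural to attribute the cost of taking turns to the shared constraints, and to hope that better coordination removes it. Our hard games have uncoupled constraints and allow unlimited communication. The cost arises because one player's move changes the functions that the other players are learning.

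**Related Work.** Games with a shared convex constraint go back to Rosen (1965). Recent algorithms include those of Jordan et al. (2023) and Tatarenko et al. (2026). The class studied here is due to Sachs et al. (2024).

For a single smooth, strongly convex function, the complexity is $\Theta(\sqrt\kappa\log(1/\epsilon))$ (Nemirovski and Yudin, 1983; Nesterov, 2004). Ibrahim et al. (2020) and Azizian et al. (2020) prove lower bounds for games using linear gradient fields. With such fields, dominant strategies force the interaction blocks to vanish, so these instances cannot beat the single-player bound in our class. Lee et al. (2024) show an advantage of alternation for gradient descent-ascent, whereas we compare alternation with all algorithms. Woodworth and Srebro (2016) obtain a bound of order $n\sqrt\kappa$ for finite sums. There, a query returns only one of the $n$ gradients, and randomization improves the rate.

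The closest non-acceleration result we know is that of Guille-Escuret et al. (2022). They show that gradient descent is optimal under a secant inequality and an error bound, which together imply an angular condition. Their functions may be nonconvex, so the answers to different queries can be chosen independently. Madden et al. (2021) give lower bounds for objectives that vary exogenously. In our setting, the algorithm controls the variation: it can freeze the opponents, return to earlier profiles, and recombine earlier actions. We are not aware of an earlier bound that identifies the resulting term $n\sqrt\kappa$.

Our construction uses three known tools: maxima of affine functions with hidden directions (Nemirovski and Yudin, 1983), their smoothing (Guzmán and Nemirovski, 2015), and random frames against randomized algorithms (Woodworth and Srebro, 2016). The new ingredients are an ordering of the affine pieces that depends on the opponents, and an argument that only one player per round can exploit it.

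**Outline.** Section 2 gives the setting and Section 3 the algorithms. Section 4 presents the lower bounds, and Section 5 treats regret. Section 6 discusses what remains open. Deferred proofs are in the appendices.

**Notation.** Subscripts denote rounds and bracketed superscripts denote players. We call $x^{(-i)}$, the actions of all players except $i$, the *context* of player $i$. Norms are Euclidean, $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. For a vector $g$, we write $\hat g=g/\|g\|$, with $\hat 0=0$.

## 2 Generalized Nash Equilibrium Problem

### 2.1 Setting

Player $i\in[n]$ chooses $x^{(i)}\in\mathbb R^{d^{(i)}}$ and has loss $\nu^{(i)}(x)$. The profile $x$ must lie in a set $\mathfrak C$ of diameter $D$. We write
$$\mathcal X^{(i)}(x^{(-i)})=\{z:(z,x^{(-i)})\in\mathfrak C\},\qquad g^{(i)}(x)=\nabla_{x^{(i)}}\nu^{(i)}(x).$$
A profile $u\in\mathfrak C$ is a generalized Nash equilibrium (GNE) if each $u^{(i)}$ minimizes $\nu^{(i)}(\cdot,u^{(-i)})$ over $\mathcal X^{(i)}(u^{(-i)})$.

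**Assumption 2.1.** The set $\mathfrak C$ is non-empty, compact and convex. Each $\nu^{(i)}$ is continuous, and each $\nu^{(i)}(\cdot,x^{(-i)})$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^{d^{(i)}}$. On $\mathfrak C$, we have $\|g^{(i)}\|\le G$. We set $\kappa=L/\mu$.

**Definition 2.1** (Strongly Benign GNEP; Sachs et al., 2024). A GNEP is $(\phi,\delta)$-strongly benign, for $\phi,\delta>0$, if it has a unique GNE $u$, this GNE lies in the relative interior of $\mathfrak C$, and there is an $\alpha>0$ such that for all $i\in[n]$ and $x\in\mathfrak C$:

1. $g^{(i)}(u^{(i)},x^{(-i)})=0$;
2. $\langle g^{(i)}(x),x^{(i)}-u^{(i)}\rangle\ge\delta\,\|g^{(i)}(x)\|\,\|x^{(i)}-u^{(i)}\|$;
3. $z-\alpha\hat g^{(i)}(x)\in\mathcal X^{(i)}(x^{(-i)})$ whenever $z\in\mathcal X^{(i)}(x^{(-i)})$ and $\|z-x^{(i)}\|\le\phi$.

Condition 3 is their requirement $D_{\min}(\phi)>0$. Let $\mathcal G(n,\kappa,\delta)$ be the class of $n$-player games, in any dimension, that satisfy Assumption 2.1 and are $(\phi,\delta)$-strongly benign for some $\phi$.

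**Algorithms.** An algorithm knows $\mathfrak C,\mu,L,\delta$ and $G$. In round $t$, it picks $x_t\in\mathfrak C$ as a measurable function of its random seed and all earlier feedback. It then observes $\nu^{(i)}(x_t)$ and $g^{(i)}(x_t)$ for every $i$. This model covers any communication between the players, including announced sets.

The *round complexity* $T^\star(n,\kappa,\delta,\epsilon)$ is the least $T$ for which some algorithm achieves $\|x_T-u\|\le\epsilon D$ with probability at least $1/2$ on every game in $\mathcal G(n,\kappa,\delta)$.

### 2.2 Relation to uncoupled constraints

Define the *safe set* of player $i$ and its diameter by
$$\mathcal U^{(i)}=\bigcap_{x\in\mathfrak C}\mathcal X^{(i)}(x^{(-i)}),\qquad D_i=\operatorname{Diameter}(\mathcal U^{(i)}).$$
This set is compact and convex, and it depends only on $\mathfrak C$.

**Proposition 2.1.** *For every game in $\mathcal G(n,\kappa,\delta)$, we have $u\in\prod_i\mathcal U^{(i)}\subseteq\mathfrak C$. In particular, $\sum_iD_i^2\le D^2$.*

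*Proof.* Fix $x\in\mathfrak C$. Let $z$ minimize $\nu^{(i)}(\cdot,x^{(-i)})$ over $\mathcal X^{(i)}(x^{(-i)})$, and let $g$ be the gradient at $z$. If $g\ne0$, Condition 3 makes $-g$ a feasible descent direction, a contradiction. So $g=0$, and Condition 1 with strong convexity gives $z=u^{(i)}$. Hence $u^{(i)}\in\mathcal U^{(i)}$.

Replacing one action of a feasible profile by a safe action preserves feasibility. Doing this for each player in turn gives the inclusion. ∎

Thus all players can enter their safe sets in one round from any feasible profile, and they can announce these same sets forever. We therefore start our algorithms in the safe sets.

In Example A.1 of Sachs et al. (2024), both safe sets are $[-1,2]$. Their Example A.2 does not satisfy Condition 3 as stated: the action $y=(1,1)$ occurs in a feasible profile but excludes the equilibrium action $x=0$.

## 3 Two Feasible Point Methods: Algorithms and Convergence

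Set $\bar\delta=\min\{\tfrac12,\max\{\delta,\kappa^{-1/2}\}\}$ and $q=\sqrt{1-\bar\delta^2}$. The first method uses the geometric step sizes of Shor (1985) and Goffin (1977).

**Algorithm 1 (Simultaneous updates).** Every player starts in its safe set and, in every round, sets
$$x^{(i)}_{t+1}=\operatorname{Proj}_{\mathcal U^{(i)}}\Big(x^{(i)}_t-\bar\delta D_i\,q^{t-1}\,\hat g^{(i)}(x_t)\Big).$$

The second method restarts a standard accelerated scheme whose query points are feasible (Auslender and Teboulle, 2006; Tseng, 2008).

**Algorithm 2 (Taking turns).** Every player holds a point in its safe set. The players take turns of $k=\lceil4\sqrt\kappa\rceil$ rounds in cyclic order, and each plays its held point outside its turn. On its turn, player $i$ sets $p_0=z_0$ to its held point. For $j=0,\dots,k-1$ and $\theta_j=2/(j+2)$, it plays $y_j=(1-\theta_j)p_j+\theta_jz_j$, observes its gradient $g_j$, and sets
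$$z_{j+1}=\operatorname{Proj}_{\mathcal U^{(i)}}\Big(z_j-\frac{g_j}{\theta_jL}\Big),\qquad p_{j+1}=(1-\theta_j)p_j+\theta_jz_{j+1}.$$
Its new held point is $p_k$.

**Theorem 3.1** (Feasibility and Convergence). *On every game in $\mathcal G(n,\kappa,\delta)$, both algorithms are feasible in all rounds. Algorithm 1 satisfies $\|x_t-u\|\le q^{t-1}D$ for all $t\ge1$. Algorithm 2 satisfies $\|x_{mnk+1}-u\|\le2^{-m}D$ for all $m\ge0$.*

The proof is in Appendix A.

## 4 Lower Bounds: Results and Construction

We now show that no algorithm improves on the better of these two methods by more than a constant factor. We have not optimized the numerical constants.

**Theorem 4.1** (Lower Bound). *There is a universal $c>0$ such that the following holds for $n\ge1$, $\kappa\ge10^4$, $0<\delta\le1/8$ and $0<\epsilon\le1/40$. For every randomized algorithm, there is a game in $\mathcal G(n,\kappa,\delta)$ on which, with probability at least $3/4$,*
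$$\|x_t-u\|>\epsilon D\qquad\text{for all }t\le cK\log(1/\epsilon).$$
*The set $\mathfrak C$ is a product of balls whose dimension is polynomial in $n$, $K$ and $1/\epsilon$.*

In this range, $\bar\delta^{-2}=\min\{\delta^{-2},\kappa\}$. Theorem 3.1 therefore gives a matching upper bound.

**Corollary 4.1.** *In the range of Theorem 4.1, and with universal constants,*
$$T^\star(n,\kappa,\delta,\epsilon)=\Theta\big(\min\{\delta^{-2},\kappa,n\sqrt\kappa\}\log(1/\epsilon)\big).$$

Like Sachs et al. (2024), we have placed no quantitative bound on how a loss depends on the opponents. The next result shows that the obstruction survives such a bound.

**Theorem 4.2** (Lipschitz Interaction). *For a deterministic algorithm, the game in Theorem 4.1 can be chosen so that, for all $i,z,y,y'$,*
$$\|g^{(i)}(z,y)-g^{(i)}(z,y')\|\le\frac{\min\{\mu K,\ L/300\}}{\epsilon}\,\|y-y'\|.$$
*In particular, the gradients are $L$-Lipschitz in the context whenever $\epsilon\ge\min\{K/\kappa,1/300\}$.*

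Both theorems are proved in Appendix B.

### 4.1 The hard losses

By rescaling the losses, we may take $\mu=1$. Set
$$N=\max\{1,\lfloor K/10^4\rfloor\},\qquad\gamma=128N/\kappa.$$
In the range of Theorem 4.1,
$$\frac K{2\cdot10^4}\le N\le\min\Big\{\frac1{64\delta^2},\frac\kappa{10^4},\frac{n\sqrt\kappa}{100}\Big\},\qquad\gamma\le\frac1{64},\qquad4\gamma N\le n^2.\tag{1}$$

We describe the loss of one player and omit its superscript. Fix a number of *scales* $S\ge1$. A *frame* is an orthonormal family $(v_p)$ in $\mathbb R^d$ indexed by $p=(s,j)\in[S]\times[N]$. Write $r_p=r_s=2^{1-s}$, and define
$$u_{\ge s}=\sum_{s'=s}^S\sum_{j=1}^Nr_{s'}v_{s',j},\qquad u=u_{\ge1},\qquad a_p=u_{\ge s}-8Nr_sv_p.$$
For *offsets* $b\in[1,3]^{[S]\times[N]}$, let
$$\ell_p(x)=\langle a_p,x-u\rangle-Nr_p^2b_p,$$
$$h_b(x)=\max_{w\ge0,\ \sum_pw_p\le1}\ \sum_p\Big(w_p\ell_p(x)-\frac\gamma2Nr_p^2w_p^2\Big),\tag{2}$$
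$$f_b(x)=\tfrac12\|x-u\|^2+h_b(x).$$

Each player has its own frame and acts in the ball of radius $7\sqrt N$ around the origin. Its context selects the offsets. Every $f_b$ has the same minimizer $u$, and locating $u$ requires finding the frame vectors scale by scale. The offsets determine the order in which queries expose these vectors.

Three facts drive the proof.

1. A query in a new context meets a new random order, and it exposes at most three vectors in expectation.
2. A query in an old context exposes at most $1+O(N/\sqrt\kappa)$ vectors. It exposes nothing further unless the action first appeared *after* the context first appeared.
3. In any profile, at most one player has an action that is more recent than its context.

A round thus exposes $O(n+N/\sqrt\kappa)$ vectors in expectation, while the players need $\Omega(nSN)$ in total.

### 4.2 Comparison of alternating and simultaneous updates

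Let $n^\star=\min\{\delta^{-2},\kappa\}/\sqrt\kappa$. For $n\le n^\star$, Algorithm 2 is optimal up to a constant, although it moves only one player per round. For $n\ge n^\star$, Algorithm 1 is optimal up to a constant, and additional players cost nothing.

For example, if $\delta\le\kappa^{-1/2}$, the complexity is
$$\Theta\big(\min\{n,\sqrt\kappa\}\cdot\sqrt\kappa\log(1/\epsilon)\big).$$
If the losses did not depend on the opponents, all players could accelerate in parallel and finish in $O(\sqrt\kappa\log(1/\epsilon))$ rounds. Interaction therefore costs a factor $\min\{n,\sqrt\kappa\}$, even though it never changes a best response.

## 5 Relation to Regret Minimization

The regret of player $i$ is
$$\operatorname{Reg}^{(i)}_T=\sum_{t=1}^T\Big(\nu^{(i)}(x_t)-\nu^{(i)}(u^{(i)},x_t^{(-i)})\Big).$$
By Condition 1, every summand is non-negative.

**Theorem 5.1.**

1. *On every game in $\mathcal G(n,\kappa,\delta)$, Algorithm 1 has $\operatorname{Reg}_T^{(i)}\le2GD_i/\bar\delta$ for all $i$ and $T$.*
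2. *Let $\kappa\ge10^4$, $\delta\le1/8$ and $T\ge K$. For every algorithm, there are a game in $\mathcal G(n,\kappa,\delta)$ and a player $i$ with $\mathbb E\operatorname{Reg}_T^{(i)}\ge c'GD_i\sqrt K>0$, where $c'$ is universal.*

The proof is in Appendix C. The two bounds match when $n\ge n^\star$. Taking $\kappa\ge\delta^{-4}$ shows that $GD_i/\delta$ is the best possible order in terms of $G$, $D_i$ and $\delta$, for any number of players.

## 6 Discussion and Future Work

**Lipschitz interaction at high accuracy.** Theorem 4.2 concerns deterministic algorithms, and its Lipschitz constant grows as $\epsilon\to0$. We do not know whether the full bound of Theorem 4.1 holds when this constant is fixed at $L$.

**Additional structure.** The hard games are high-dimensional, and we do not claim that they are monotone. The complexity may be smaller in fixed dimension or for monotone strongly benign games.

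**Regret with few players.** For $n<n^\star$, Theorem 5.1 leaves a gap of order $\sqrt{n^\star/n}$.

## Appendix A. Feasibility and Convergence: Missing Proofs

*Proof of Theorem 3.1.* All actions lie in the safe sets, so Proposition 2.1 gives feasibility. Since $\sum_iD_i^2\le D^2$, it suffices to prove each distance bound for one player, with $D_i$ in place of $D$.

**Algorithm 1.** Write $g_t=g^{(i)}(x_t)$ and $e_t=\|x_t^{(i)}-u^{(i)}\|$. By Condition 1, strong convexity and co-coercivity, $\langle g_t,x_t^{(i)}-u^{(i)}\rangle$ is at least both $\mu e_t^2$ and $\|g_t\|^2/L$. Taking the geometric mean gives Condition 2 with constant $\kappa^{-1/2}$. So Condition 2 holds with $\bar\delta$.

Let $R_t=D_iq^{t-1}$, and suppose $e_t\le R_t$. If $g_t=0$, then $e_{t+1}=e_t=0$. Otherwise, since $u^{(i)}\in\mathcal U^{(i)}$,
$$e_{t+1}^2\le e_t^2-2\bar\delta^2R_te_t+\bar\delta^2R_t^2\le\max\{\bar\delta^2,1-\bar\delta^2\}R_t^2=R_{t+1}^2.$$
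The second inequality uses convexity in $e_t\in[0,R_t]$. The claim follows by induction.

**Algorithm 2.** During its turn, player $i$ faces a fixed function $f$. Let $\tilde f$ be the linearization of $f$ at $y_j$. Smoothness gives
$$f(p_{j+1})\le(1-\theta_j)\tilde f(p_j)+\theta_j\Big[\tilde f(z_{j+1})+\tfrac{\theta_jL}2\|z_{j+1}-z_j\|^2\Big].$$
The point $z_{j+1}$ minimizes the $\theta_jL$-strongly convex expression in brackets over $\mathcal U^{(i)}$. Compare it with $u^{(i)}$ and use $\tilde f\le f$. For $\Delta_j=f(p_j)-f(u^{(i)})$, this yields
$$\Delta_{j+1}\le(1-\theta_j)\Delta_j+\tfrac{\theta_j^2L}2\big(\|z_j-u^{(i)}\|^2-\|z_{j+1}-u^{(i)}\|^2\big).$$
Divide by $\theta_j^2$ and sum, using $\theta_0=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$. We obtain
$$\tfrac\mu2\|p_k-u^{(i)}\|^2\le\Delta_k\le\frac{2L\|p_0-u^{(i)}\|^2}{(k+1)^2}.$$
Each turn therefore reduces the distance by at least a factor of two. ∎

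## Appendix B. Lower Bounds: Missing Proofs

### B.1 Technical results

The maximizer $w(x)$ in (2) is unique by strict concavity. By Danskin's theorem, $h_b$ is convex and differentiable, with $\nabla h_b(x)=\sum_pw_p(x)a_p$. We also have
$$Nr_s^2\le\|u_{\ge s}\|^2\le\tfrac43Nr_s^2,\qquad\|a_p\|^2=\|u_{\ge s}\|^2-16Nr_s^2+64N^2r_s^2\le64N^2r_s^2.\tag{3}$$
In particular, $\|\nabla h_b\|\le8N$.

**Lemma B.1** (The games are strongly benign). *Let $\mathfrak C$ be the product of $n$ origin-centered balls of radius $7\sqrt N$, and fix a frame for each player. Suppose that each $\nu^{(i)}$ is continuous, and that each $\nu^{(i)}(\cdot,x^{(-i)})$ is a convex combination of functions $f_b$ built from the frame of player $i$. Then the game belongs to $\mathcal G(n,\kappa,\delta)$, with $\mu=1$, $G=17N$ and $\phi=\alpha=1/10$.*

*Proof.* We first treat a single $f_b$, which is clearly $1$-strongly convex.

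**Smoothness.** For $\omega\in\mathbb R^{[S]\times[N]}$, put $\|\omega\|_r^2=\sum_pr_p^2\omega_p^2$. Let $\bar v_s=N^{-1/2}\sum_jv_{s,j}$, with $\bar v_s=0$ for $s>S$. Then
$$\sum_{s,j}\omega_{s,j}u_{\ge s}=\sqrt N\sum_{k\ge0}2^{-k}\sum_sr_s\Big(\sum_j\omega_{s,j}\Big)\bar v_{s+k}.$$
By orthogonality and Cauchy–Schwarz, the sum over $s$ has norm at most $\sqrt N\|\omega\|_r$ for each $k$. Hence
$$\Big\|\sum_p\omega_pa_p\Big\|\le2N\|\omega\|_r+8N\|\omega\|_r=10N\|\omega\|_r.$$
Take $\omega=w(x)-w(x')$. Adding the optimality conditions for (2) at $x$ and $x'$ gives
$$\gamma N\|\omega\|_r^2\le\Big\langle\sum_p\omega_pa_p,\ x-x'\Big\rangle.$$
Together, these inequalities show that $\nabla h_b$ is $(100N/\gamma)$-Lipschitz. So $f_b$ is smooth with constant $1+100\kappa/128\le\kappa$.

**Condition 1.** We have $h_b\ge0$, and $h_b(u)=0$ because every $\ell_p(u)$ is negative. Thus $u$ is the unique minimizer of $f_b$.

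**Condition 2.** Let $e=x-u$ and $w=w(x)$. Since $h_b(x)\ge0$ and $b_p\ge1$,
$$\langle\nabla h_b(x),e\rangle\ge N\sum_pw_pr_p^2.$$
By Jensen's inequality and (3), $\|\nabla h_b(x)\|^2\le64N^2\sum_pw_pr_p^2$. As $\delta^2\le1/(64N)$, it follows that
$$\langle\nabla f_b(x),e\rangle\ge\|e\|^2+\delta^2\|\nabla h_b(x)\|^2\ge\tfrac34\|e\|^2+\delta\|\nabla h_b(x)\|\|e\|\ge\delta\|\nabla f_b(x)\|\|e\|.$$

**Bounds on the ball.** For $\|x\|\le7\sqrt N$, we have $\|\nabla f_b(x)\|\le9\sqrt N+8N\le17N$. Moreover, $\ell_p(0)\le6N$ by (3), so $f_b(0)\le7N$. If $\|x\|\ge6\sqrt N$, then $f_b(x)\ge\frac12(4.8)^2N\ge11N$, and convexity gives $\langle\nabla f_b(x),x\rangle\ge4N$.

Strong convexity, smoothness, the minimizer and these gradient inequalities are all preserved under convex combinations. In particular, the profile of minimizers is the unique GNE, and it is interior.

**Condition 3.** Let $g\ne0$ be a player's gradient at the action $x$, and let $z$ lie in its ball with $\|z-x\|\le1/10$. If $\|x\|<6\sqrt N$, then $z-\hat g/10$ lies in the ball by the triangle inequality. Otherwise, $\langle\hat g,z\rangle\ge4/17-1/10>1/10$, so $\|z-\hat g/10\|\le\|z\|$. ∎

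We next describe what a query can reveal. A *state* is a pair $(s,J)$ with $s\in[S]$, $J\subseteq[N]$ and $|J|\ge N/2$. Its *hidden* indices are the pairs $(s,j)$ with $j\in J$, together with all indices at scales $s'>s$. The other indices are *revealed*.

**Lemma B.2** (Locality). *Let $0\le\xi\le1/2$. Suppose that $|\langle x,v_p\rangle|\le\xi r_S/16$ for every hidden index $p$ of the state $(s,J)$. Then $w=w(x)$ sums to one and vanishes at all scales $s'>s$. Moreover, every $j\in J$ with $w_{s,j}>0$ satisfies*
$$\sum_{j'\in J}(b_{s,j}-b_{s,j'}-\xi)_+\le\gamma.\tag{4}$$

*Proof.* The optimality conditions for (2) give a multiplier $\lambda\ge0$ with
$$w_p=\frac{(\ell_p(x)-\lambda)_+}{\gamma Nr_p^2},\qquad\lambda\Big(1-\sum_pw_p\Big)=0.$$
Put $y_p=\langle x,v_p\rangle/r_p$, so that $|y_p|\le\xi/16\le1/32$ for hidden $p$. For $s'>s$, (3) then gives
$$-\tfrac{11}{32}Nr_s^2\le\langle u_{\ge s'},x-u\rangle\le0.$$
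Writing $\bar y=N^{-1}\sum_jy_{s,j}$, we have
$$\ell_{s,j}(x)=\langle u_{\ge s+1},x-u\rangle+Nr_s^2\big(\bar y-1+8(1-y_{s,j})-b_{s,j}\big).\tag{5}$$

Choose $j$ to minimize $y_{s,j}$ over all of $[N]$. Then $y_{s,j}\le\bar y$ and $y_{s,j}\le1/32$, so
$$\ell_{s,j}(x)\ge Nr_s^2\big(-\tfrac{11}{32}+7\cdot\tfrac{31}{32}-3\big)>3.4\,Nr_s^2.$$
Since $w_{s,j}\le1$ and $\gamma\le1/64$, we get $\lambda>3Nr_s^2$. Thus the weights sum to one. For $s'>s$ and any $j'$,
$$\ell_{s',j'}(x)\le Nr_{s'}^2\big(8\cdot\tfrac{33}{32}-1\big)<2Nr_s^2<\lambda,$$
so these weights vanish.

Finally, let $j,j'\in J$ with $w_{s,j}>0$. Then $\ell_{s,j}(x)>\lambda$, and (5) gives $\gamma w_{s,j'}\ge(b_{s,j}-b_{s,j'}-\xi)_+$. Summing over $j'$ proves (4). ∎

**Answering from revealed vectors.** Let $P\ne\varnothing$ be the set of revealed indices of a state. Define $f_b^P$ like $f_b$, but restrict (2) to weights that are supported on $P$ and sum to one. Expanding the square gives
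$$f_b^P(x)=\tfrac12\|x\|^2+\max_w\Big\{\sum_{p\in P}w_p\langle a_p-u,x\rangle+Q_b(w)\Big\}.$$
Here $Q_b$ involves only inner products of frame vectors, so it is the same for every frame. For $p\in P$, the vector $a_p-u$ involves only $v_p$ and vectors of earlier scales. We therefore have the following fact.

> **(R)** The function $f_b^P$ is determined by $b$ and $(v_p)_{p\in P}$. If $w(x)$ is supported on $P$ and sums to one, then $f_b^P$ and $f_b$ have the same value and gradient at $x$.

For a permutation $\pi$ of $[N]$, define offsets $b(\pi)$ by
$$b_{s,j}(\pi)=\beta(\pi(j)),\qquad\beta(k)=2+\frac kN-\frac1{\sqrt k}\in[1,3].$$
Also define
$$A(J,\pi)=\Big\{j\in J:\ \sum_{j'\in J}\big(\beta(\pi(j))-\beta(\pi(j'))\big)_+\le2\gamma\Big\}.$$
Distinct values of $\beta$ differ by at least $1/N$. So for $b=b(\pi)$ and $\xi=1/(2N)$, inequality (4) implies $j\in A(J,\pi)$.

**Lemma B.3** (Number of exposed vectors). *Let $|J|\ge N/2$. For every $\pi$, we have $1\le|A(J,\pi)|\le n+1$. For uniformly random $\pi$, we have $\mathbb E|A(J,\pi)|\le3$.*

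*Proof.* Let $k_1<k_2<\cdots$ be the elements of $\pi(J)$. The set $A(J,\pi)$ corresponds to a non-empty initial segment of this list. For $l<m$,
$$\beta(k_m)-\beta(k_l)\ge(m-l)\Big(\frac1N+\frac1{2k_m^{3/2}}\Big).$$
Thus $|A(J,\pi)|\ge m$ implies
$$m(m-1)\Big(\frac1N+\frac1{2k_m^{3/2}}\Big)\le4\gamma.\tag{6}$$
In particular, $(m-1)^2\le4\gamma N\le n^2$, which proves the first claim.

If also $k_m\le4m$, then (6) and $\gamma\le1/64$ give $m-1\le\sqrt m$, so $m\le2$. For $m\ge3$, the event $|A(J,\pi)|\ge m$ therefore requires $4m<k_m\le N$. In that case, fewer than $m$ of the elements $\pi^{-1}(1),\dots,\pi^{-1}(4m)$ lie in $J$.

By Hoeffding (1963), the mean of $k$ draws without replacement from a population in $[0,1]$ falls at least $a$ below its expectation with probability at most $e^{-2ka^2}$. With $k=4m$ and $a=1/4$, this is $e^{-m/2}$. Hence
$$\mathbb E|A(J,\pi)|\le2+\sum_{m\ge3}e^{-m/2}<3.\qquad∎$$

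### B.2 Randomized algorithms

**Theorem B.1** (Extended version of Theorem 4.1). *Let $S\ge1$ and $T=1+\lfloor SN/100\rfloor$. For every randomized algorithm, there is a game as in Lemma B.1, with $d$ polynomial in $n$, $N$ and $2^S$, on which the following holds with probability at least $3/4$. At least $n/2$ players satisfy*
$$\|x_t^{(i)}-u^{(i)}\|\ge\tfrac12r_S\sqrt N\qquad\text{for all }t\le T.\tag{7}$$

*Proof.* We first analyze an experiment in which every context has its own permutation. We then realize this experiment by a continuous game.

**Step 1: The ideal experiment.** Draw independent, uniformly random frames for the players. Whenever player $i$ meets a context for the first time, draw a fresh uniform permutation and attach it to that player and context. The feedback of player $i$ is the value and gradient of its function $f_{b(\pi)}$, where $\pi$ is attached to its current context.

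In round $t$, define
$$\tau^{(i)}=\min\{t':x_{t'}^{(i)}=x_t^{(i)}\},\qquad\sigma^{(i)}=\min\{t':x_{t'}^{(-i)}=x_t^{(-i)}\}.$$
Call player $i$ *leading* if $\tau^{(i)}>\sigma^{(i)}$. We have $\sigma^{(i)}\ge\tau^{(l)}$ for every $l\ne i$. A leading player is therefore the unique maximizer of $\tau^{(i)}$, so each round has at most one.

**Step 2: A simulation.** We run a second experiment with the same seed, frames and supply of fresh permutations. Every player starts in state $(1,[N])$. After the algorithm chooses $x_t$, update the state $(s,J)$ of each unfinished player as follows.

- If its context is new or the player is leading, remove $A(J,\pi)$ from $J$, where $\pi$ is attached to the context.
- If now $|J|<N/2$, pass to state $(s+1,[N])$. When $s=S$, instead declare the player *finished* and reveal all its indices.

Then answer with $f^P_{b(\pi)}$, where $P$ is the player's updated set of revealed indices. For finished players, answer with $f_{b(\pi)}$.

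By (R), the iterate $x_t$ depends only on the seed, the earlier permutations and the vectors revealed before round $t$. The indices revealed next depend only on this history and on fresh permutations. By induction, conditionally on the history, each player's hidden vectors form a uniform frame in the orthogonal complement of its revealed vectors. For an index $p$ hidden at the start of round $t$, the conditional expectation of $\langle x_t^{(i)},v_p^{(i)}\rangle^2$ is therefore at most $49N/(d-SN)$.

Let $\eta=r_S/(32N)$. Let $\mathcal E$ be the event that $|\langle x_t^{(i)},v_p^{(i)}\rangle|\le\eta$ for all $t\le T$, all $i$, and all $p$ hidden for $i$ at the start of round $t$. Markov's inequality and a union bound give
$$\Pr(\mathcal E^c)\le\frac{49\,nTSN^2}{(d-SN)\eta^2}.$$
This is at most $1/50$ for some $d$ polynomial in $n$, $N$ and $2^S$.

**Step 3: The experiments agree on $\mathcal E$.** We show that every simulated answer equals the ideal answer at the same query. This is immediate for finished players. For the others, we use Lemma B.2 with $\xi=1/(2N)$.

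Suppose the context is new or the player is leading. Apply the lemma to the state at the start of round $t$. The weights sum to one, and all hidden indices with positive weight lie in $\{s\}\times A(J,\pi)$. These have just been revealed, so (R) applies.

Otherwise, $\tau^{(i)}\le\sigma^{(i)}<t$. Every index hidden at the start of round $\sigma^{(i)}$ was also hidden at the start of round $\tau^{(i)}$. On $\mathcal E$, the lemma thus applies to $x_t^{(i)}=x^{(i)}_{\tau^{(i)}}$ and the state $(s,J)$ at the start of round $\sigma^{(i)}$. The context was new in that round, so $\{s\}\times A(J,\pi)$ was revealed then. Again (R) applies.

By induction on $t$, the two experiments have the same iterates on $\mathcal E$.

**Step 4: Counting.** In the simulation, the permutation of a new context is independent of the player's state. By Lemma B.3, the expected total size of the sets $A(J,\pi)$ removed in one round is at most $3n+(n+1)\le5n$. Over the first $T-1$ rounds, it is at most $nSN/20$.

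A finished player accounts for more than $SN/2$ removals. By Markov's inequality, the probability that more than $n/2$ players finish before round $T$ is at most $1/5$.

Consider a player in state $(s,J)$ at the start of round $T$. The indices $(s,j)$ with $j\in J$ were hidden at the start of every round $t\le T$. On $\mathcal E$, it follows that
$$\|x_t^{(i)}-u^{(i)}\|^2\ge|J|(r_s-\eta)^2\ge Nr_S^2/4.$$
So the conclusion of the theorem holds in the ideal experiment with probability at least $0.78$.

**Step 5: A fixed continuous game.** For $n=1$, the ideal experiment already comes from a random game. For $n\ge2$, partition $\mathbb R^{(n-1)d}$ into cubes $Q$ of side $\rho$, using a grid with an independent uniform shift. The *core* of $Q$ is the concentric cube of side $(1-\zeta)\rho$.

Mollifying the indicators of the cubes gives a smooth, locally finite partition of unity $(\psi_Q)$ with $\psi_Q=1$ on the core of $Q$. Draw independent uniform permutations $\pi_{i,Q}$, and set
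$$\nu^{(i)}(x)=\sum_Q\psi_Q(x^{(-i)})\,f^{(i)}_{b(\pi_{i,Q})}(x^{(i)}).$$
Every realization satisfies Lemma B.1.

The ideal experiment visits at most $T$ contexts per player, and it does not depend on the grid. For small enough $\rho$, distinct contexts of each player are farther apart than the diameter of a cube, with probability at least $0.99$. For small enough $\zeta$, the random shift places all visited contexts in cores with probability at least $0.99$.

In a run on the random game, draw each $\pi_{i,Q}$ when it is first needed. As long as each player's distinct contexts lie in cores of distinct cubes, a new context receives a fresh permutation and an old context keeps its permutation. We can therefore couple this run with the ideal experiment so that they agree with probability at least $0.98$.

The conclusion thus holds with probability at least $0.76$ over the game and the seed. By averaging, it holds with probability at least $3/4$ for some fixed game. ∎

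*Proof of Theorem 4.1.* Take $S=\lfloor\log_2(1/(20\epsilon))\rfloor\ge1$. Then $r_S\ge40\epsilon$ and $S\ge\frac17\log_2(1/\epsilon)$. Since $D=14\sqrt{nN}$, inequality (7) for $n/2$ players gives
$$\|x_t-u\|\ge r_S\sqrt{nN/8}>r_SD/40\ge\epsilon D\qquad(t\le T).$$
By (1), $T>SN/100\ge cK\log(1/\epsilon)$ for a universal $c>0$. ∎

### B.3 Lipschitz interaction

*Proof of Theorem 4.2.* Keep $S$ and $T$ as above, and take $d=SN+T$. We construct the frames while the deterministic algorithm runs. All states will have the form $(s,\{k,\dots,N\})$, starting from $(1,[N])$.

When an index of player $i$ is revealed in round $t$, choose its unit vector orthogonal to that player's previously chosen vectors and to $x_1^{(i)},\dots,x_t^{(i)}$. We say that the index is *born* in round $t$. Indices still hidden after round $T$ are born in round $T+1$, with vectors chosen in the same way against all $T$ actions.

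**The game.** For $\tau\in[T+2]$, define offsets at every scale $s'$ by
$$b^{i,\tau}_{s',j}=1+j/N+\mathbf 1\{j>k\},$$
where $(s,\{k,\dots,N\})$ is the state of player $i$ at the start of round $\tau$. If the player is finished or $\tau>T$, use $k=N$.

With $\theta=r_S/32$, define for $\tau\ge1$
$$m_\tau^{(l)}(x)=\theta^{-2}\sum_{p\text{ born in a round}\,\ge\,\tau}\langle x^{(l)},v_p^{(l)}\rangle^2,\qquad M_\tau^{(i)}=\min\Big\{1,\sum_{l\ne i}m_\tau^{(l)}\Big\}.$$
Set $M_0^{(i)}=1$ and $\psi_\tau^{(i)}=M_{\tau-1}^{(i)}-M_\tau^{(i)}$. These weights are continuous functions of $x^{(-i)}$. They are non-negative and sum to one over $\tau\in[T+2]$. Hence Lemma B.1 applies to
$$\nu^{(i)}(x)=\sum_{\tau=1}^{T+2}\psi^{(i)}_\tau(x^{(-i)})\,f^{(i)}_{b^{i,\tau}}(x^{(i)}).$$

**The updates.** Vectors born in round $t$ or later will be orthogonal to the corresponding action in $x_t$. So all values $m_\tau^{(l)}(x_t)$ are known as soon as $x_t$ is chosen. They vanish for $\tau\ge t$, and $\psi_\tau^{(i)}(x_t^{(-i)})=0$ for $\tau>t$.

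Let $\tau^{(l)}=\min\{\tau\ge1:m_\tau^{(l)}(x_t)<1\}$, and call one maximizer of $\tau^{(l)}$ the *leader*. If the leader is unfinished, remove the first $n+1$ elements of its set $J$, or all of them if there are fewer. For every other unfinished player, remove the first element. Advance the scale when $|J|<N/2$, as in Step 2 above.

**The answers are determined.** We check that (R) applies to every term of positive weight, for every player that remains unfinished.

For the leader, use Lemma B.2 with $\xi=0$ and the state at the start of round $t$. The offsets increase by at least $1/N$ per index. If the $m$th element of $J$ has positive weight, (4) gives $m(m-1)\le2\gamma N$. So $m\le n+1$, and this element has been revealed.

Let $i$ be any other player. For $1\le\tau<\tau^{(i)}$, the leader's contribution forces $M_\tau^{(i)}=1$, and hence $\psi_\tau^{(i)}=0$. A term of positive weight therefore has $\tau^{(i)}\le\tau\le t$, which implies $m_\tau^{(i)}(x_t)<1$. Thus Lemma B.2 applies with $\xi=1/2$ and the state $(s,\{k,\dots,N\})$ at the start of round $\tau$. For $j>k$,
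$$b^{i,\tau}_{s,j}-b^{i,\tau}_{s,k}-\xi>\tfrac12>\gamma.$$
By (4), the only hidden index of that state that can have positive weight is $(s,k)$. This index was revealed in round $\tau$.

The feedback in round $t$ is therefore determined by the vectors chosen so far, and it agrees with the final game.

Each round makes at most $2n$ removals. So at most $4n(T-1)/(SN)\le n/25$ players finish before round $T$. The others satisfy (7), and the distance bound follows as in the proof of Theorem 4.1.

**The Lipschitz constant.** Fix $i$. Let $\Pi_\tau$ be the orthogonal projection of the context space onto the span of the opponents' vectors born in round $\tau$. These projections have mutually orthogonal ranges. Put $\chi_\tau(y)=\theta^{-2}\|\Pi_\tau y\|^2$.

Let $y$ move along a line segment. The segment splits into finitely many pieces on each of which the least $\tau_0\ge1$ with $\sum_{\tau\ge\tau_0}\chi_\tau<1$ is constant. On such a piece, the weights before $\tau_0$ vanish, and
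$$\psi^{(i)}_{\tau_0}=1-\sum_{\tau\ge\tau_0}\chi_\tau,\qquad\psi^{(i)}_{\tau+1}=\chi_\tau\quad(\tau\ge\tau_0).$$
Differentiating along the segment and using Cauchy–Schwarz gives
$$\sum_\tau|\dot\psi^{(i)}_\tau|\le2\sum_{\tau\ge\tau_0}|\dot\chi_\tau|\le\frac4{\theta^2}\sum_{\tau\ge\tau_0}\|\Pi_\tau y\|\,\|\Pi_\tau\dot y\|\le\frac4\theta\|\dot y\|.$$
Now
$$g^{(i)}(z,y)=z-u^{(i)}+\sum_\tau\psi_\tau^{(i)}(y)\nabla h^{(i)}_{b^{i,\tau}}(z),$$
and each gradient in the sum has norm at most $8N$. The Lipschitz constant in $y$ is therefore at most
$$\frac{32N}\theta=\frac{1024N}{r_S}\le\frac{26N}\epsilon\le\frac{\min\{K,\kappa/300\}}\epsilon,$$
where the last step uses (1). Multiplying the losses by $\mu$ completes the proof. ∎

## Appendix C. Regret Bounds

*Proof of Theorem 5.1.* For the upper bound, we may assume $D_i>0$. Use the notation of Appendix A, and let $\eta_t=\bar\delta R_t$. Convexity, Condition 2 and the projection inequality give
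$$\operatorname{Reg}^{(i)}_T\le G\sum_{t=1}^T\langle\hat g_t,x_t^{(i)}-u^{(i)}\rangle\le G\sum_{t=1}^T\Big(\frac{e_t^2-e_{t+1}^2}{2\eta_t}+\frac{\eta_t}2\Big).$$
Sum by parts, using $e_t\le R_t$ and $\eta_t^{-1}-\eta_{t-1}^{-1}=(1-q)/\eta_t$. Since $\sum_tR_t\le D_i/(1-q)$ and $1-q\ge\bar\delta^2/2$, we obtain
$$\operatorname{Reg}^{(i)}_T\le G\Big(\frac{D_i}{2\bar\delta}+\frac{D_i}{2\bar\delta}+\frac{\bar\delta D_i}{2(1-q)}\Big)\le\frac{2GD_i}{\bar\delta}.$$

For the lower bound, apply Theorem B.1 with $S=1$. Its horizon $T_0=1+\lfloor N/100\rfloor$ satisfies $N/100<T_0\le K$. By strong convexity, a player satisfying (7) incurs regret at least $N/8$ in each of the first $T_0$ rounds. Later rounds contribute non-negative terms. Averaging over the players, some player $i$ has
$$\mathbb E\operatorname{Reg}^{(i)}_T\ge\frac34\cdot\frac12\cdot\frac N{100}\cdot\frac N8.$$
In this game, $G=17N$ and $D_i=14\sqrt N$, so $N^2=GD_i\sqrt N/238$. The claim follows from (1). ∎
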